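# Safe Reinforcement Learning with Instantaneous Constraints: The Price of Confining Violations to Early Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks *when* a learner has to violate an unknown instantaneous constraint. In a linear MDP with no known safe action some violation is unavoidable, and existing guarantees bound only its total. We require in addition that the policy deployed in episode $k$ have hard violation $\tilde O(k^{-\alpha})$, for every $k$. For linear costs, we prove that this is compatible with regret $\tilde O(K^\rho)$, $\rho<1$, and total violation $\tilde O(K^\beta)$ over $K$ episodes if and only if
$$\beta\ge \tfrac12\qquad\text{and}\qquad \rho\ge\max\{\tfrac12,\ 4\alpha^2,\ 4\alpha(1-\beta)\}.$$
With square-root regret and square-root total violation, the best decay is therefore $k^{-1/4}$. With square-root regret alone it is $k^{-1/\sqrt8}$, and this faster rate requires knowledge of $K$. We also determine the exact region for squared-exponential and Matérn costs, for both known and unknown $K$.

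## 1 Introduction

In many applications of reinforcement learning (RL), every single action must satisfy a safety constraint. If the constraint is unknown and no safe action is given, the agent has to make mistakes in order to learn it. The timing of these mistakes matters. A robot can be supervised during its first trials, whereas an unsafe action after months of normal operation finds nobody prepared.

Wei, Liu and Ying (2024) study this setting in linear MDPs with linear or kernel costs. Their algorithm LSVI-AE treats an action as safe until the data indicate otherwise. Its motivation is that bold exploration at the start makes most later episodes safe. Their guarantee is cumulative, however, and leaves room for a large violation in the last episode. This suggests a question:

> *Can the large violations be confined to the early episodes, and what does this cost?*

A total violation of $\sqrt K$ suggests that episode $k$ could be held to $k^{-1/2}$. The following example explains why it cannot. Three actions have rewards $1$, $1/2$ and $0$, and only the last is known to be safe. Deciding whether the first has cost $0$ or $\Delta$ takes $t=\Delta^{-2}$ episodes. If the cost is $\Delta$ and this is too large to tolerate, the learner must then switch to the second action. By that time it must already know that the second action costs at most $t^{-\alpha}$. This takes $t^{2\alpha}$ early trials, all of which are wasted if the first action was safe.

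We show that this is the only obstruction beyond the usual cumulative lower bounds. Table 1 lists some consequences.

| Algorithm | Regret | Total violation | Violation in episode $k$ | Safe actions given |
|---|---|---|---|---|
| Amani et al. (2021), Roknilamouki et al. (2025) | $K^{1/2}$ | $0$ | $0$ | yes |
| LSVI-AE (Wei et al. 2024) | $K^{1/2}$ | $K^{1/2}$ | no decay shown | no |
| **This paper** | $K^{1/2}$ | $K^{1/2}$ | $k^{-1/4}$ | no |
| **This paper** | $K^{1/2}$ | $K^{1-1/\sqrt8}$ | $k^{-1/\sqrt8}$ | no |
| **This paper**, $\frac14\le\alpha<\frac12$ | $K^{2\alpha}$ | $K^{1/2}$ | $k^{-\alpha}$ | no |

*Table 1: Dependence on the number of episodes for linear costs, up to logarithms. In the last three rows, no exponent can be improved while the other two are kept.*

Our contributions are as follows.

- We give an algorithm whose bound on the per-episode violation falls, stays on a plateau, and then drops once more (Theorem 1). The regret budget sets the height of the plateau, and the violation budget sets its length. The state space may be infinite and the cost nonlinear.
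- We prove that the height and the length of the plateau are both necessary, even for one-step problems and randomized learners (Theorem 2).
- We deduce the exact set of achievable exponents for linear, squared-exponential and Matérn costs (Theorem 3). The set is strictly smaller when $K$ is unknown, so no doubling trick can preserve the rates.

### 1.1 Related Work

Amani et al. (2021), Shi et al. (2023) and Roknilamouki et al. (2025) avoid violations altogether, starting from known safe actions or a known safe subgraph. Without such knowledge, Xiong et al. (2023) and Zuo et al. (2026b) bound cumulative hard violation in tabular MDPs, and Gangrade et al. (2024) do so in linear bandits. Xiong et al. also study reward-free exploration under such constraints.

The closest performance measure is the uniform last-iterate guarantee of Liu et al. (2024). For unconstrained bandits and tabular MDPs, they make every deployed policy $\tilde O(k^{-1/2})$-optimal at no cost in the regret exponent. Our results show that hard violation behaves differently. Last-iterate results for constrained MDPs, such as Zuo et al. (2026a), concern constraints on the expected total cost. We know of no earlier characterization of the trade-off studied here. Borrowed techniques are credited where they are used.

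## 2 Problem Formulation

We consider an episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,g)$ with a measurable state space, a finite action set and a fixed initial state $x_1$. Write $y=(x,a)$. The transitions, the deterministic rewards $r_h(y)\in[0,1]$ and the costs $g_h(y)\in[-1,1]$ are unknown. An action is *safe* if $g_h(y)\le0$.

Before episode $k$ the learner selects, possibly at random, a policy $\pi^k=\{\pi^k_h:\mathcal S\to\mathcal A\}$. At each visited pair $y_h^k=(x_h^k,a_h^k)$ it observes the reward, the next state, and the cost plus conditionally $1$-sub-Gaussian noise.

**Assumption 1 (Feasibility).** Every state has a safe action at every step.

For $f=\{f_h\}$ let $J(\pi,f)=\mathbb E^\pi\sum_h f_h(x_h,a_h)$. The value of $\pi$ is $V^\pi=J(\pi,r)$, its value function at step $h$ is $V_h^\pi$, and its hard violation is $v(\pi)=J(\pi,g_+)$. Let $\pi^*$ be the best policy that uses only safe actions, and let $V^*$ be its value. We measure
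$$\mathrm{Regret}(K)=\sum_{k=1}^K(V^*-V^{\pi^k}),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\sum_{h=1}^H g_h(y_h^k)_+,\qquad v_k=v(\pi^k).$$

The first two metrics are those of Wei et al. The third concerns the policy actually deployed: it averages over transitions but not over the learner's coins. With deterministic transitions it bounds the cost of every executed action. In general one has to average over transitions, because a rare state may be seen for the first time in a late episode.

### 2.1 Linear MDPs and Cost Models

**Assumption 2.** For a known map $\phi$ into the unit ball of $\mathbb R^d$, we have $\mathbb P_h(\cdot\mid y)=\langle\phi(y),\mu_h(\cdot)\rangle$ and $r_h(y)=\langle\phi(y),\theta_h\rangle$. Here $\|\theta_h\|\le\sqrt d$, and $\|\int F\,d\mu_h\|\le\sqrt d$ for every $F:\mathcal S\to[0,1]$.

We consider three cost models, each with an exponent $q$. In the kernel models, $g_h$ is a function of RKHS norm at most one, evaluated at a known embedding $z(y)\in[0,1]^D$.

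- **Linear:** $g_h=\langle\phi,\theta_{g,h}\rangle$ with $\|\theta_{g,h}\|\le\sqrt d$. Here $q=2$.
- **Squared-exponential kernel:** $q=2$.
- **Matérn kernel of smoothness $\nu>0$:** $q=2+D/\nu$.

Throughout, $p\in(0,1/2)$ and $\iota=\log(4dHK/p)$. Constants $c,C,C_0,\dots$ depend only on the cost model.

## 3 Algorithm

The algorithm has three stages. It first *surveys* the costs while ignoring rewards, which makes every remaining policy moderately safe. It then *screens* the policies of high reward more accurately. Finally it *settles* on those policies and continues to learn among them.

**Optimistic estimates of $g$.** We need only the following property of the cost estimator.

**Condition 1.** There are known $q\ge2$ and $\Gamma\ge1$, and functions $\hat g_h^k$ and $e_h^k\ge0$ computed before episode $k$, such that with probability at least $1-p$, for all $h$ and $k\le K$,
$$0\le g_h-\hat g_h^k\le e_h^k\ \text{ everywhere},\qquad \sum_{i\le k}\min\{1,e_h^i(y_h^i)\}\le\Gamma k^{1-1/q}.$$

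A *mask* $A$ is a family of nonempty sets $A_h(x)\subseteq\mathcal A$, and $\Pi(A)$ is the set of policies that respect it. Start from a mask $A^0$ containing all safe actions, for example the full mask, and put
$$A_h^k(x)=\{a\in A_h^{k-1}(x):\hat g_h^k(x,a)\le0\},\qquad u_h^k=\min\{1,e_h^1,\dots,e_h^k\}.$$
If this set is empty, keep $A_h^{k-1}(x)$. On the event of Condition 1 no safe action is removed, and $(g_h)_+\le u_h^k$ on the mask. Hence
$$\pi^*\in\Pi(A^k),\qquad v(\pi)\le J(\pi,u^k)\quad\text{for all }\pi\in\Pi(A^k).\tag{1}$$

Write $\phi_h^k=\phi(y_h^k)$. If $\phi(y)$ lies in the span of $\phi_h^1,\dots,\phi_h^{k-1}$, then $r_h(y)$ is known, and we set $\bar r_h^k(y)=r_h(y)$. Otherwise we set $\bar r_h^k(y)=1$.

**Learning under changing masks: TRACK.** This subroutine receives masks $A^1\supseteq A^2\supseteq\cdots$ and known rewards $2\ge f^1\ge f^2\ge\cdots\ge0$, each determined before its episode. Indices are local to the run.

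A value function built on a learned mask need not belong to a class with a small cover (see Roknilamouki et al. 2025). We therefore estimate each *decrease* of the value function from data collected after that decrease. Estimating monotone increments on fresh samples comes from variance-reduced value iteration (Sidford et al. 2018), and a dyadic version for tabular MDPs appears in arXiv:2612.20059.

Let $m_j$ be the largest power of two dividing $j$, and let $W_j=\{j,\dots,j+m_j-1\}$. Set $\bar Q_h^0=\bar V_h^0=2(H-h+1)$ and $\bar V_{H+1}^k=0$ for all $k\ge0$. The value functions will decrease with $k$, so the increments
$$I_h^j=\big(\bar V_{h+1}^{j-m_j}-\bar V_{h+1}^j\big)/(2H)$$
take values in $[0,1]$. For $k\in W_j$ define
$$s_\tau(w)=\langle\phi_h^\tau,w\rangle_++\tfrac1K,\qquad \mathcal L(w)=\sum_{\tau=j}^{k-1}\Big[s_\tau(w)-\big(I_h^j(x_{h+1}^\tau)+\tfrac1K\big)\log s_\tau(w)\Big].$$
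Let $\Theta$ be the set of $w$ with $\|w\|\le\sqrt d$ and $\langle\phi_h^\tau,w\rangle\ge0$ for $j\le\tau<k$. With $\zeta=C_1d\iota$, define a convex confidence set and a lower estimate of $\mathbb P_hI_h^j$:
$$\mathcal C_h^{j,k}=\{w\in\Theta:\mathcal L(w)\le\min\nolimits_\Theta\mathcal L+\zeta\},\qquad \hat I_h^{j,k}(y)=\min_{w\in\mathcal C_h^{j,k}}\langle\phi(y),w\rangle_+ .$$
Before episode $k$, for $h=H,\dots,1$, TRACK sets
$$\bar Q_h^k=\min\Big\{\bar Q_h^{k-1},\ \Big(f_h^k+\bar V_{h+1}^0-2H\sum_{j:\,k\in W_j}\hat I_h^{j,k}\Big)_+\Big\},\qquad \bar V_h^k(x)=\max_{a\in A_h^k(x)}\bar Q_h^k(x,a).$$
It plays the greedy policy in $\Pi(A^k)$ and reports $\bar V^k=\bar V_1^k(x_1)$.

**Learning without late excursions: SETTLE.** This is LSVI-UCB (Jin et al. 2020) on a fixed mask $A$, with a five times larger bonus in its first $t$ episodes. It uses only data from its own run. With $\omega=C_2dH\sqrt\iota$ and $U^i_{H+1}=0$, it computes
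$$\Lambda_h^i=I+\sum_{\tau<i}\phi_h^\tau(\phi_h^\tau)^\top,\qquad w_h^i=(\Lambda_h^i)^{-1}\sum_{\tau<i}\phi_h^\tau\big[r_h(y_h^\tau)+U_{h+1}^i(x_{h+1}^\tau)\big],\qquad b_h^i=\omega\|\phi\|_{(\Lambda_h^i)^{-1}},$$
$$Q_h^i=\begin{cases}\mathrm{clip}_{[0,2H]}\big(\langle\phi,w_h^i\rangle+5b_h^i\big),&i\le t,\\ \mathrm{clip}_{[0,H]}\big(\langle\phi,w_h^i\rangle+b_h^i\big),&i>t,\end{cases}\qquad U_h^i(x)=\max_{a\in A_h(x)}Q_h^i(x,a).$$
It plays greedily and reports $U^i=U_1^i(x_1)$. Over-optimistic values that dominate later optimistic ones were used for variance estimation by Hu et al. (2022) and Agarwal et al. (2023). Here they ensure that every later policy is nearly optimal.

For a large constant $C_0$, put
$$B=C_0d^{3/2}H^2\iota^2,\qquad M=B+H\Gamma,\qquad \lambda=\frac BM\,t^{1/q-1/2}\le1,\qquad L=\lceil\log_2(1/p)\rceil .$$

> **Algorithm 1: Survey–Screen–Settle.** The inputs are integers $1\le n\le t\le K$. The algorithm halts after $K$ episodes.
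>
> 1. **Survey** (episodes $1,\dots,n$). Run TRACK with masks $A^k$ and rewards $u^k$.
> 2. **Screen** (episodes $n+1,\dots,n+t$). Run a new copy of TRACK with masks $A^k$ and rewards $\bar r^k+\lambda u^k$. Store each pair $(A^k,\bar V^k)$.
> 3. **Settle.** Draw $L$ screening episodes independently and uniformly. For each drawn episode $\kappa$ in turn, start a new copy of SETTLE on $A^\kappa$. Before its $i$-th episode, for $i\le t$, test whether
> $$U^i\ge\bar V^\kappa-12B/\sqrt t.\tag{2}$$
> If the test fails and another draw remains, move to that draw. Otherwise continue with the current copy.

## 4 Main Results

### 4.1 Performance Guarantee

**Theorem 1.** *Under Assumptions 1 and 2 and Condition 1, with probability at least $1-6p$, Algorithm 1 satisfies, for all $k\le K$,*
$$\mathrm{Regret}(k)\le Hn+(L+6)B\sqrt K,\qquad \mathrm{Violation}(K)\le CLM\,Kt^{-1/q},$$
$$v_k\le 2M\min\{k,n\}^{-1/q},\qquad\text{and}\qquad v_k\le14M\,t^{-1/q}\ \text{ if }k>(L+2)t.$$

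The next lemma shows that the theorem applies to all three cost models.

**Lemma 1.** *Condition 1 can be met with*

- *$q=2$ and $\Gamma=O(d\iota)$ for linear costs;*
- *$q=2$ and $\Gamma=O(\gamma_K+\iota)$ for any kernel bounded by one with information gain $\gamma_K$;*
- *$q=2+D/\nu$ and $\Gamma=O(\iota)$ for the Matérn kernel.*

For the squared-exponential kernel, $\gamma_K=O(\log^{D+1}K)$ (Srinivas et al. 2010).

### 4.2 Lower Bound

**Theorem 2.** *For each cost model there is $c>0$ with the following property. Let $1\le k\le K$ and $1\le R\le K/8$, and put*
$$\Delta=ck^{-1/q},\qquad \epsilon=c\min\{k,R\}^{-1/q}.$$
*There is a finite family of instances with $H=1$ and $d=3$ such that no learner satisfies (i)–(iii) together with probability at least $3/4$ on every member:*

*(i) $\mathrm{Regret}(K)\le K/8$ and $\min\{\mathrm{Regret}(k),\mathrm{Regret}(K)\}\le R$;*

*(ii) $\mathrm{Violation}(K)<K\Delta/4$, or $v_i<\Delta$ for all $K/4\le i\le K$;*

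*(iii) $v_i<\epsilon$ for all $k<i\le K$.*

Consider a learner with regret at most $R$ and total violation at most $Z$. For every $k$ up to order $(K/Z)^q$, it cannot exclude an action of cost of order $\min\{k,R\}^{-1/q}$ after episode $k$. For $R\ge\sqrt K$, Theorem 1 matches this with $t\approx(K/Z)^q$ and $n\approx\min\{R,t\}$.

### 4.3 The Achievable Exponents

Call $(\rho,\beta,\alpha)\in[0,1)\times[0,1]\times[0,\infty)$ *achievable* if there is a constant $C$ such that, for all $K$ and $p$, some learner satisfies
$$\mathrm{Regret}(K)\le\ell_KK^\rho,\qquad\mathrm{Violation}(K)\le\ell_KK^\beta,\qquad v_k\le\ell_Kk^{-\alpha}\ \ (k\le K)$$
with probability at least $1-p$ on every instance, where $\ell_K=(CdH\iota)^C$. Call the triple *anytime achievable* if one learner, not given $K$, satisfies these bounds for all $K$ simultaneously with probability at least $1-p$.

**Theorem 3.** *In each of the three cost models, $(\rho,\beta,\alpha)$ is*

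*(a) achievable if and only if $\beta\ge1-1/q$ and $\rho\ge\max\{\tfrac12,\ q^2\alpha^2,\ q^2\alpha(1-\beta)\}$;*

*(b) anytime achievable if and only if $\beta\ge1-1/q$ and $\rho\ge\max\{\tfrac12,\ q\alpha\}$.*

With square-root regret, the best decay exponent is thus $1/(q\sqrt2)$ for known $K$ and $1/(2q)$ for unknown $K$. A learner that knows $K$ can decide at some point that its best policies are safe enough for the remaining episodes. A learner that does not know $K$ must keep testing its alternatives.

The sharpness concerns exponents only. We have not optimized the factors in $d$ and $H$, and those in our total violation are larger than the ones stated for LSVI-AE.

### 4.4 Proof of Theorem 1

We use two lemmas on the subroutines, both proved in the appendix.

**Lemma 2.** *With probability at least $1-p$, throughout a run of TRACK of at most $K$ episodes, $\bar V^k$ is nonincreasing and*
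$$\bar V^k\ge\max_{\pi\in\Pi(A^k)}J(\pi,f^k),\qquad\sum_{i\le k}\big(\bar V^i-J(\pi^i,f^i)\big)\le B\sqrt k.$$

**Lemma 3.** *Let $\delta_i=U^i-V^{\pi^i}$. With probability at least $1-p/L$, throughout a run of SETTLE of at most $K$ episodes:*

*(a) $U^i\ge\max_{\pi\in\Pi(A)}V^\pi$;*

*(b) $\sum_{i\le m}\delta_i\le B\sqrt m$;*

*(c) $V^{\pi^{i'}}\ge\min_{i\le t}U^i-2B/\sqrt t$ for every $i'>t$.*

We work on the events of Condition 1, of Lemma 2 for both copies of TRACK, and of Lemma 3 for all copies of SETTLE. We also apply the concentration bound of Lemma 4 three times, each with failure probability $p/3$. The first two applications give, during the first two stages,
$$\sum_{i\le k}J(\pi^i,u^i)\le2H\Gamma k^{1-1/q}+2H\iota,\qquad \sum_{i\le k}J(\pi^i,\bar r^i-r)\le2dH+2H\iota.\tag{3}$$
The second bound holds because the span of the observed features grows at most $d$ times per step. We take $C_0$ large enough that $B\ge2dH+4H\iota$.

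**Survey.** By Lemma 2 and (3), for $k\le n$,
$$k\bar V^k\le\sum_{i\le k}\bar V^i\le B\sqrt k+2H\Gamma k^{1-1/q}+2H\iota\le2Mk^{1-1/q}.$$
Together with (1), this gives
$$v(\pi)\le2Mk^{-1/q}\quad\text{for all }\pi\in\Pi(A^k),\ k\le n.\tag{4}$$
All later policies belong to $\Pi(A^n)$. This proves the first bound on $v_k$.

**Screen.** For a screening episode $k$, Lemma 2 and (1) give
$$V^\pi+\lambda v(\pi)\le\bar V^k\quad\text{for all }\pi\in\Pi(A^k).\tag{5}$$
So a policy whose value is close to $\bar V^k$ is nearly safe. Put $\eta_k=\bar V^k-V^{\pi^k}$. By (5), $\eta_k\ge\lambda v_k\ge0$ and $\eta_k\ge V^*-V^{\pi^k}$. Lemma 2 and (3), with $n+t\le2t$, yield
$$\sum_k\eta_k\le B\sqrt t+2dH+4H\iota+4\lambda H\Gamma t^{1-1/q}\le6B\sqrt t.\tag{6}$$
Call $k$ *good* if $\eta_k\le12B/\sqrt t$. If the stage is completed, at least half of its episodes are good. Hence one of the $L$ draws is good with probability at least $1-p$, and we work on this event too.

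**Settle.** If $\kappa$ is good, Lemma 3(a) gives $U^i\ge V^{\pi^\kappa}=\bar V^\kappa-\eta_\kappa$, so test (2) never fails. In particular, if the last draw is reached, it is good. Therefore (2) holds in every episode $i\le t$ that any copy actually plays. By (5), the policy of such an episode satisfies
$$\lambda v(\pi^i)\le\bar V^\kappa-V^{\pi^i}\le12B/\sqrt t+\delta_i.\tag{7}$$
For an episode $i'>t$ of the surviving copy, (5), (2) and Lemma 3(c) give $\lambda v(\pi^{i'})\le14B/\sqrt t$. Every episode after $n+(L+1)t$ is of this kind. Since $B/(\lambda\sqrt t)=Mt^{-1/q}$, the second bound on $v_k$ follows.

**Regret.** The survey contributes at most $Hn$, and screening at most $6B\sqrt t$ by (6). Each copy of SETTLE contributes at most $B\sqrt K$, by Lemma 3(a), (b) and $\pi^*\in\Pi(A^\kappa)$. We have bounded each episode's regret by a nonnegative quantity, so the total also bounds every prefix.

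**Violation.** By (4), (6), (7) and Lemma 3(b),
$$\sum_{k\le K}v_k\le(4+6+13L)Mt^{1-1/q}+14MKt^{-1/q}.$$
The third application of Lemma 4 gives $\mathrm{Violation}(K)\le2\sum_kv_k+H\iota$. Since $t\le K$, the stated bound follows. The failure probabilities sum to $6p$. ∎

## 5 Conclusion

Early exploration can make every later episode safer, but the learner must then test alternatives that it may never need. We determined the resulting trade-off between regret, total violation and per-episode violation, with and without knowledge of the horizon. The optimal dependence on $d$ and $H$ remains open.

## Appendix A: Auxiliary Lemmas

**Lemma 4.** *Let $X_k\in[0,b]$ be adapted, with conditional means $\bar X_k$. Each of the following holds for all $m$ simultaneously, with probability at least $1-p'$:*
$$\sum_{k\le m}\bar X_k\le2\sum_{k\le m}X_k+2b\log\tfrac1{p'},\qquad\sum_{k\le m}X_k\le2\sum_{k\le m}\bar X_k+b\log\tfrac1{p'}.$$

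*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So $\exp(\sum(\bar X_k/2-X_k)/b)$ and $\exp(\sum(X_k-2\bar X_k)/b)$ are supermartingales. Apply Ville's inequality. ∎

In the next two lemmas, $\phi_\tau$ is a predictable sequence in the unit ball of $\mathbb R^d$, and $\Lambda_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$.

**Lemma 5** (Abbasi-Yadkori et al. 2011). *We have $\sum_{\tau\le k}\|\phi_\tau\|_{\Lambda_\tau^{-1}}\le\sqrt{2dk\log(1+k)}$. For conditionally $1$-sub-Gaussian noise $\xi_\tau$, with probability at least $1-p'$, for all $k$,*
$$\Big\|\sum_{\tau<k}\phi_\tau\xi_\tau\Big\|^2_{\Lambda_k^{-1}}\le d\log(1+k)+2\log(1/p').$$

**Lemma 6** (Jin et al. 2020, Lemmas D.4 and D.6). *Let $x_\tau$ be an adapted sequence of states. Let $\mathcal U$ be a fixed class of functions bounded by $2H$, with sup-norm covering number $\mathcal N_\varepsilon$. With probability at least $1-p'$, for all $k$ and all $U\in\mathcal U$,*
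$$\Big\|\sum_{\tau<k}\phi_\tau\big(U(x_\tau)-\mathbb E[U(x_\tau)\mid\mathcal F_{\tau-1}]\big)\Big\|_{\Lambda_k^{-1}}^2\le16H^2\Big[\tfrac d2\log(1+k)+\log\tfrac{\mathcal N_\varepsilon}{p'}\Big]+8k^2\varepsilon^2.$$
*The functions $\langle\phi,w\rangle+a\|\phi\|_{\Lambda^{-1}}$ with $\|w\|\le R_1$, $0\le a\le R_2$ and $\Lambda\succeq I$ satisfy*
$$\log\mathcal N_\varepsilon\le d\log(1+4R_1/\varepsilon)+d^2\log(1+8\sqrt dR_2^2/\varepsilon^2).$$

## Appendix B: Proofs of Technical Results

### B.1 Proof of Lemma 1

In each case, $\hat g$ is a prediction minus a confidence width, and $e$ is twice the width.

**Linear costs.** By Lemma 5, ridge regression has width $C\sqrt{d\iota}\,\|\phi\|_{\Lambda^{-1}}$. The first $k$ widths sum to $O(d\iota\sqrt k)$.

**General kernels.** Chowdhury and Gopalan (2017, Theorem 2 and Lemma 4) show that $C\sqrt{\gamma_K+\iota}$ times the posterior standard deviation is a valid width. They also show that the first $k$ posterior standard deviations sum to $O(\sqrt{k\gamma_K})$.

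**Matérn costs.** We use local polynomial regression, as in smooth bandits (Liu et al. 2021). The RKHS norm is equivalent to that of the Sobolev space $H^{\nu+D/2}$. Extend the cost function to $\mathbb R^D$ with bounded norm, fix $w\in(0,1]$, and split its Fourier transform at frequency $1/w$. Cauchy–Schwarz gives the following bounds.

- The high-frequency part is uniformly at most $Cw^\nu$.
- The derivatives of order $l$ of the low-frequency part are at most $Cw^{-l}$ for $l\le\lfloor\nu\rfloor$, and at most $Cw^{\nu-l}$ for $l=\lfloor\nu\rfloor+1$.

By Taylor's theorem, on any cube of side $w$ the cost is therefore within $Cw^\nu$ of $\langle\psi,\theta\rangle$ for some $\|\theta\|\le C$. Here $\psi$ lists the monomials of degree at most $\lfloor\nu\rfloor$ in the rescaled coordinates of the cube, normalized so that $\|\psi\|\le1$.

Run a separate ridge regression in each dyadic cube of side $2^{-s}$, for $0\le s\le\lceil\log_2K\rceil$. After $N$ observations in a cube, the approximation errors $\varepsilon_\tau$ satisfy
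$$\Big\|\sum_\tau\psi_\tau\varepsilon_\tau\Big\|_{\Lambda^{-1}}\le\Big(\sum_\tau\varepsilon_\tau^2\Big)^{1/2}\le Cw^\nu\sqrt N.$$
By Lemma 5 and a union bound over steps and cubes, a valid width is
$$C\big(\sqrt\iota+w^\nu\sqrt N\big)\|\psi\|_{\Lambda^{-1}}+Cw^\nu.$$
At a fixed scale, Lemma 5 and Cauchy–Schwarz over the $w^{-D}$ cubes bound the sum of the first $k$ widths by $C\iota(\sqrt{kw^{-D}}+kw^\nu)$. At each point we use the scale with the smallest width. Comparing with $w\asymp k^{-1/(2\nu+D)}$ gives the bound $C\iota k^{1-1/q}$. ∎

### B.2 Proof of Lemma 2

Monotonicity holds by construction. Fix $h$ and $j$, and put
$$w^*=\int I_h^j\,d\mu_h,\qquad \sigma_j=\tfrac1K+\sup_y\mathbb P_hI_h^j(y)\le2.$$
The function $I_h^j$ is determined before episode $j$. So for $\tau\ge j$, the response $Y_\tau=I_h^j(x_{h+1}^\tau)\in[0,1]$ has conditional mean $\langle\phi_h^\tau,w^*\rangle$. Also $w^*\in\Theta$.

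**Step 1: confidence sets.** We use the standard likelihood-to-Hellinger argument (see Foster and Krishnamurthy 2021). Fix $w$, and write $s=s_\tau(w)$, $s^*=s_\tau(w^*)$ and $a=\sqrt{s/s^*}$. Since $a^x\le1+x(a-1)$ for $x\in[0,1]$, conditionally on the past and on $y_h^\tau$,
$$\mathbb E\big[e^{(s^*-s)/2}a^{Y_\tau+1/K}\big]\le e^{(s^*-s)/2+s^*(a-1)}=e^{-(\sqrt s-\sqrt{s^*})^2/2}.$$
Let $\mathcal D(w)=\sum_{\tau=j}^{k-1}(\sqrt{s_\tau(w)}-\sqrt{s_\tau(w^*)})^2$. Then $\exp\frac12(\mathcal D(w)-\mathcal L(w)+\mathcal L(w^*))$ is a supermartingale in $k$.

The function $\mathcal D-\mathcal L$ is $4K^2$-Lipschitz. Apply Ville's inequality on a $K^{-2}$-net of the ball of radius $\sqrt d$, for every $h$ and $j$. For large $C_1$, with probability at least $1-p/2$,
$$\mathcal D(w)\le\mathcal L(w)-\mathcal L(w^*)+\zeta\qquad\text{for all }h,\ j,\ k\in W_j,\ \|w\|\le\sqrt d.$$
Hence $w^*\in\mathcal C_h^{j,k}$, so that $0\le\hat I_h^{j,k}\le\mathbb P_hI_h^j$. Moreover, $\mathcal D\le2\zeta$ on $\mathcal C_h^{j,k}$.

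For $w\in\Theta$ put $x=s-s^*=\langle\phi_h^\tau,w-w^*\rangle$. Since $s^*\le\sigma_j$,
$$(\sqrt s-\sqrt{s^*})^2\ge\frac{x^2}{4\sigma_j+2|x|}\ge\frac{\min\{x^2,\sigma_j^2\}}{6\sigma_j}.$$
Thus every $w\in\mathcal C_h^{j,k}$ satisfies
$$\sum_{\tau=j}^{k-1}\min\{\langle\phi_h^\tau,w-w^*\rangle^2,\sigma_j^2\}\le12\sigma_j\zeta.\tag{8}$$

**Step 2: error within one window.** Let $\xi_k=(\mathbb P_hI_h^j-\hat I_h^{j,k})(y_h^k)$, and let $w_k$ attain the minimum defining $\hat I_h^{j,k}(y_h^k)$. Then $\xi_k\le\min\{\sigma_j,|\langle\phi_h^k,w_k-w^*\rangle|\}$. We count large errors by the bucketing argument of Russo and Van Roy (2013).

Fix $\theta\in[1/K,\sigma_j]$. Process the episodes $k\in W_j$ with $\xi_k>\theta$ in order. Put $k$ in the first bucket, possibly an empty one, whose current members satisfy $\sum_\tau\langle\phi_h^\tau,w_k-w^*\rangle^2\le\theta^2$. Each skipped bucket contributes at least $\theta^2$ to (8). So there are at most $1+12\sigma_j\zeta/\theta^2\le14\sigma_j\zeta/\theta^2$ buckets.

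Let $\Lambda=I/(4dK^2)+\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top$, summed over the current members of the bucket that $k$ joins. Then $\|w_k-w^*\|_\Lambda^2\le2\theta^2$, and hence $\|\phi_h^k\|^2_{\Lambda^{-1}}\ge1/2$. Each insertion thus multiplies $\det\Lambda$ by at least $3/2$. The determinant grows in total by a factor of at most $(1+4dK^3)^d$, so a bucket has $O(d\iota)$ members.

It follows that at most $Cd^2\iota^2\sigma_j/\theta^2$ of the errors exceed $\theta$. Since $m_j/K\le\sqrt{\sigma_jm_j}$,
$$\sum_{k\in W_j}\xi_k\le\frac{m_j}K+\int_0^\infty\min\Big\{m_j,\frac{Cd^2\iota^2\sigma_j}{\theta^2}\Big\}\,d\theta\le C'd\iota\sqrt{\sigma_jm_j}.\tag{9}$$

**Step 3: summing over windows.** We use a barycentric spanner (Awerbuch and Kleinberg 2008). Choose pairs $y_1,\dots,y_{d'}$, with $d'\le d$, whose features form a basis of the feature span and whose absolute determinant is at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Since $\mathbb P_hI_h^j$ is linear and nonnegative,
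$$\sigma_j\le\tfrac1K+2\sum_l\mathbb P_hI_h^j(y_l).$$
For a fixed power of two $m$, the intervals $(j-m,j]$ with $m_j=m$ are disjoint. The corresponding increments therefore sum to at most one pointwise, and $\sum_{j:m_j=m}\sigma_j\le2d+1$. At most $k/m$ such indices satisfy $j\le k$. Applying Cauchy–Schwarz to (9) and summing over $m$ gives
$$\sum_{i\le k}\ \sum_{j:\,i\in W_j}\big(\mathbb P_hI_h^j-\hat I_h^{j,i}\big)(y_h^i)\le Cd^{3/2}\iota^2\sqrt k.\tag{10}$$

**Step 4: values.** The indices $j$ with $k\in W_j$ are obtained from $k$ by repeatedly clearing its lowest nonzero binary digit. The increments therefore telescope:
$$\bar V_{h+1}^k=\bar V_{h+1}^0-2H\sum_{j:\,k\in W_j}I_h^j.$$
Let $E_h^k=2H\sum_{j:\,k\in W_j}(\mathbb P_hI_h^j-\hat I_h^{j,k})_+$, which lies in $[0,2H]$. On the event of Step 1,
$$f_h^k+\mathbb P_h\bar V_{h+1}^k\ \le\ \bar Q_h^k\ \le\ f_h^k+\mathbb P_h\bar V_{h+1}^k+E_h^k.$$
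Indeed, the right side is the second argument of the minimum defining $\bar Q_h^k$. The left inequality follows by induction on $k$, because its left side is nonincreasing in $k$ and at most $\bar Q_h^0$.

Backward induction on $h$ now gives optimism and $\bar V^k-J(\pi^k,f^k)\le J(\pi^k,E^k)$. Apply Lemma 4 with $b=2H^2$ and $p'=p/2$, and use (10). The sum of the first $k$ terms is at most $Cd^{3/2}H^2\iota^2\sqrt k\le B\sqrt k$. ∎

### B.3 Proof of Lemma 3

Condition on the history before the run, so that the mask is fixed. We have $\|w_h^i\|\le3HK$. Clipping and maximizing over a fixed mask are contractions, so Lemma 6 applies to the functions $U_{h+1}^i$, with $\varepsilon=1/K$. The bias from regularization is at most $3H\sqrt d\,\|\phi\|_{(\Lambda_h^i)^{-1}}$. Since $\log(L/p)=O(\iota)$, for large $C_2$ we obtain, with probability at least $1-p/(2L)$,
$$\big|\langle\phi,w_h^i\rangle-r_h-\mathbb P_hU_{h+1}^i\big|\le b_h^i\qquad\text{for all }i,\ h\text{ and }y.\tag{11}$$

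Part (a) follows from (11) by backward induction. For (b), the same inequality gives $\delta_i\le J(\pi^i,\min\{2H,6b^i\})$. Lemma 4 with $p'=p/(2L)$ and Lemma 5 bound the sum of the first $m$ terms by $C\omega H\sqrt{dm\iota}+CH^2\iota\le B\sqrt m$.

For (c), fix $i\le t<i'$ and write $\pi'=\pi^{i'}$. We claim that
$$2U_h^{i'}-V_h^{\pi'}\le U_h^i\qquad\text{for all }h.\tag{12}$$
This holds at $h=H+1$. Suppose it holds at $h+1$, and evaluate at $(x,\pi'_h(x))$. By (11) and $b_h^{i'}\le b_h^i$,
$$2U_h^{i'}(x)-V_h^{\pi'}(x)\le r_h+\mathbb P_h\big(2U_{h+1}^{i'}-V_{h+1}^{\pi'}\big)+4b_h^{i'}\le r_h+\mathbb P_hU_{h+1}^i+4b_h^i\le\langle\phi,w_h^i\rangle+5b_h^i.$$
The left side is also at most $2H$. It is therefore at most $Q_h^i(x,\pi'_h(x))\le U_h^i(x)$, which proves (12).

By (12) and (a),
$$U^i-V^{\pi'}\le2(U^i-U^{i'})\le2(U^i-V^{\pi^i})=2\delta_i.$$
By (b), some $i\le t$ has $\delta_i\le B/\sqrt t$. ∎

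### B.4 Proof of Theorem 2

**Hard instances.** There is one state. The actions form three groups $\{a_0\}$, $\mathcal A_1$ and $\mathcal A_2$, with rewards $0$, $1$ and $1/2$. The feature of an action is the indicator vector of its group. The cost noise is standard Gaussian.

In the *base instance*, the three groups have costs $0$, $\Delta$ and $\epsilon$. For $a\in\mathcal A_1\cup\mathcal A_2$, *instance $a$* differs only in that $a$ has cost $0$. Denote the laws of the interaction by $P_0$ and $P_a$. Put $R'=\min\{k,R\}$. We need
$$|\mathcal A_1|\ge25k\Delta^2=25c^q\Delta^{2-q},\qquad|\mathcal A_2|\ge50R'\epsilon^2=50c^q\epsilon^{2-q}.\tag{13}$$

**Realizability.** If $q=2$ and $c\le1/8$, one action per group suffices. The costs are then linear. For the squared-exponential kernel, place the actions at three fixed distinct points. Their kernel matrix is invertible, so the interpolating function has norm $O(c)\le1$.

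For the Matérn kernel we use bumps, as in Scarlett et al. (2017). Let $b$ be smooth and supported in the unit ball, with $b(0)=1$. By Sobolev scaling, $b((\cdot-z)/w)$ has RKHS norm at most $Cw^{-\nu}$ for $w\le1$. Assign to the groups three fixed disjoint closed cubes in $[0,1]^D$. For $l=1,2$, let $\chi_l$ be smooth and compactly supported, equal to one on the cube of $\mathcal A_l$ and to zero on the other two.

Place $\mathcal A_1$ and $\mathcal A_2$ on grids in their cubes, with spacings $w_1=(2C\Delta)^{1/\nu}$ and $w_2=(2C\epsilon)^{1/\nu}$. The base cost is $\Delta\chi_1+\epsilon\chi_2$. For instance $a$, subtract a bump at $z(a)$ whose width is the grid spacing and whose height is the base cost of $a$. This bump has norm at most $1/2$. For small $c$ it affects no other action, and the total norm is at most one. The grids have at least $c'\Delta^{2-q}$ and $c'\epsilon^{2-q}$ points, with $c'$ independent of $c$. So (13) holds for small $c$.

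Suppose now that some learner satisfies (i)–(iii) with probability at least $3/4$ on all these instances.

**Step 1: the second group is rarely tried early.** Let $\mathcal E$ be the event that $\mathcal A_2$ is played at most $2R'$ times in the first $k$ episodes. In an instance $a\in\mathcal A_1$ we have $V^*=1$. Every episode then has nonnegative regret, and a play of $\mathcal A_2$ has regret $1/2$. Hence (i) implies $\mathcal E$, and $P_a(\mathcal E)\ge3/4$.

Under $P_0$, some $a\in\mathcal A_1$ is played at most $k/|\mathcal A_1|$ times in expectation during these episodes. For this $a$, the KL divergence between $P_0$ and $P_a$ on the first $k$ episodes is at most $k\Delta^2/(2|\mathcal A_1|)\le1/50$. Pinsker's inequality gives $P_0(\mathcal E)\ge0.65$.

**Step 2: it cannot be tried later.** Let $\mathcal F$ be the event that $\mathcal A_2$ is played at most $2R'$ times in all $K$ episodes. In the base instance, (iii) forbids $\mathcal A_2$ after episode $k$. Hence $P_0(\mathcal F)\ge0.65-0.25=0.4$.

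**Step 3: its safe action is missed.** Stop the interaction when the learner selects $\mathcal A_2$ for the $(\lfloor2R'\rfloor+1)$-th time, before it sees the cost. The stopped history determines $\mathcal F$ and contains at most $2R'$ observations from $\mathcal A_2$. So for some $a\in\mathcal A_2$, the KL divergence between $P_0$ and $P_a$ on this history is at most $R'\epsilon^2/|\mathcal A_2|\le1/50$. Thus $P_a(\mathcal F)\ge0.3$.

In this instance $V^*=1/2$, and every action in $\mathcal A_1$ costs $\Delta$. Either alternative in (ii) allows fewer than $K/4$ plays of $\mathcal A_1$. On $\mathcal F$, the total reward is then less than $K/4+R'\le3K/8$, which contradicts (i). So the learner fails with probability at least $0.3>1/4$, a contradiction. ∎

### B.5 Proof of Theorem 3

Put $\bar\alpha=\max\{\alpha,1-\beta\}$.

**Sufficiency in (a).** The conditions and $\rho<1$ imply $q\bar\alpha\le1$. Apply Theorem 1 with confidence parameter $p/6$ and
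$$t=\lceil K^{q\bar\alpha}\rceil,\qquad n=\lceil t^{q\alpha}\rceil.$$
Then $n\le t\le K$. Up to factors polynomial in $d$, $H$ and $\iota$, the regret is at most $K^{q^2\alpha\bar\alpha}+\sqrt K$, and the total violation is at most $K^{1-\bar\alpha}\le K^\beta$. The bound on $v_k$ follows from three inequalities:

- $k^{-1/q}\le k^{-\alpha}$ for $k\le n$;
- $n^{-1/q}\le t^{-\alpha}\le(L+2)k^{-\alpha}$ for $n<k\le(L+2)t$;
- $t^{-1/q}\le K^{-\bar\alpha}\le k^{-\alpha}$ for the remaining $k$.

**Sufficiency in (b).** In epoch $j=0,1,\dots$, run Algorithm 1 for $2^j$ episodes, with $t=2^j$, $n_j=\lceil2^{jq\alpha}\rceil$ and confidence parameter $p2^{-j}/12$. For $j\ge1$, take as initial mask the last survey mask of the previous epoch.

With probability at least $1-p$, all epochs succeed and no safe action is removed. By (4), every policy of epoch $j\ge1$ has violation at most $2Mn_{j-1}^{-1/q}\le2M2^{-(j-1)\alpha}$, where $M$ is that of epoch $j-1$. This is $O(Mk^{-\alpha})$, since $k<2^{j+1}$. Summing Theorem 1 over the epochs gives regret $\tilde O(K^{q\alpha}+\sqrt K)$ and total violation $\tilde O(K^{1-1/q})$ for every $K$.

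**Necessity in (a).** A two-step MDP with $g\equiv0$ can encode a two-armed Bernoulli bandit, whose minimax expected regret is $\Omega(\sqrt K)$ (Lattimore and Szepesvári 2020). Taking $p=1/K$ shows that $\rho\ge1/2$.

The other conditions are immediate if $\bar\alpha=0$. Otherwise take $p=1/4$ and $s\in(0,1]$ with $s<q\bar\alpha$. Apply Theorem 2 with $k=\lfloor K^s\rfloor$ and $R=\ell_KK^\rho$. For large $K$, the assumed guarantee implies (i) because $\rho<1$, and it implies (ii) because $s/q<\bar\alpha$. It therefore cannot imply (iii).

For $s=1$, statement (iii) is vacuous. Hence $q\bar\alpha\le1$, and in particular $\beta\ge1-1/q$. For $s<q\bar\alpha$ we must have $\ell_Kk^{-\alpha}\ge cR^{-1/q}$ for all large $K$, that is, $\rho\ge q\alpha s$. Letting $s\uparrow q\bar\alpha$ gives $\rho\ge q^2\alpha\bar\alpha$.

**Necessity in (b).** By (a), it remains to show $\rho\ge q\alpha$ when $\alpha>0$. Take $p=1/4$, fix a large $k$, and put $R=\ell_kk^\rho$. For sufficiently large $K$ we have $R\le K/8$, and the anytime guarantee implies (i) and the second alternative of (ii). It also gives $v_i\le\ell_ii^{-\alpha}\le\ell_kk^{-\alpha}$ for all $i>k$. Theorem 2 therefore forces $\ell_kk^{-\alpha}\ge c(\ell_kk^\rho)^{-1/q}$. Letting $k\to\infty$ gives $\rho\ge q\alpha$. ∎
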